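# THE NUMBER OF LINEAR CRITERIA NEEDED TO DESCRIBE THE EFFICIENT SOLUTIONS OF A POLYHEDRON

Claude

*Autonomous unpublished manuscript*

AMS Subject Classification: 90C29, 52B05

**Summary.** Let $R^p$, with $p\ge2$ fixed, be preordered by a convex cone which is not a subspace and need not be closed or pointed. We ask how many linear criteria are needed, in the worst case, for their Pareto set to coincide with the efficient set of a polyhedron given by $\ell$ inequalities. If the same criteria must serve for all right-hand sides, the number has exact order $\ell^{p-2}$. For a single polyhedron and odd $p$, it has exact order $\ell^{(p-1)/2}$. For a single polyhedron and even $p\ge4$, we prove a lower bound of order $\ell^{p/2-1}\log\ell$ and an upper bound of order $\ell^{p/2}$, which we improve to $\ell^{3/2}$ for $p=4$. The exact order in this even case is left open.

## INTRODUCTION

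Martínez-Legaz (1990, Theorem 5) showed that the lexicographical minimum of a polyhedron in $R^p$ is the componentwise minimum of $p$ suitable linear functions. For an arbitrary compatible preorder, his Theorem 2 gives a pointwise counterpart: each efficient point minimizes simultaneously at most $p$ linear functions, all of whose common minimizers are efficient. By his Theorem 3, these functions can be chosen so as to depend on the right-hand side of the constraints only through the set of active constraints. They change, however, from one efficient point to another. It is natural to try to improve these results by finding one list of linear criteria whose Pareto set is the whole efficient set, for one right-hand side or for all of them. Such a list always exists. The object of this paper is to find how long it must be.

When the ordering cone is polyhedral, its defining inequalities give such a list, but their number is unrelated to the size of the polyhedron. The removal of superfluous criteria from a given list goes back to Gal and Leberling (1977); see also Malinowska and Torres (2008). The closest work is that of Karzand (2026). For polyhedral cones and polyhedra, she characterizes the minimum number of criteria in terms of normal cones, and she points out that exact identification of the Pareto set can require arbitrarily many criteria. We know of no published determination of the order of growth of this minimum in the number $\ell$ of constraints.

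We shall prove, for fixed $p$, that this order is $\ell^{p-2}$ when all right-hand sides are considered (Theorem 4), and $\ell^{(p-1)/2}$ for a single polyhedron when $p$ is odd (Theorem 5). The upper bounds hold for every preorder, and the lower bounds hold already for the circular cone. For even $p$, Theorem 5 leaves two natural candidates, $\ell^{p/2-1}$ and $\ell^{p/2}$. We shall show that the first is too small for every even $p\ge4$ (Theorem 11) and that the second is too large for $p=4$ (Theorem 7). For these two results we use, respectively, a construction of Skomra and Thomassé (2021) and a theorem of Janzer, Janzer, Methuku and Tardos (2024).

## DEFINITIONS AND NOTATION

Throughout, $p\ge2$, and the constants in $O$, $\Omega$ and $\Theta$ depend only on $p$ unless otherwise stated. We write $|x|$ for the Euclidean norm, $e_i$ for the unit vectors and ri for the relative interior. A vector $d$ is identified with the function $x\mapsto d\cdot x$, and $K^0=\{d\mid d\ge0\text{ on }K\}$.

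Let $D\subset R^p$ be a convex cone containing $0$, such that the convex cone $D_S=D\setminus(-D)$ is nonempty. The efficient set of $Y\subset R^p$ is
$$\mathcal E(Y,D)=\{y\in Y\mid (y-D_S)\cap Y=\emptyset\}.$$
For a $k\times p$ matrix $M$, the Pareto set $\mathcal P(Y,M)$ consists of those $y\in Y$ for which no $y'\in Y$ satisfies $My'\le My$ and $My'\ne My$. We say that $M$ *represents* $D$ on $Y$ if $\mathcal P(Y,M)=\mathcal E(Y,D)$. No other relation between $M$ and $D$ is required.

Let $B$ be a matrix with rows $a_1,\dots,a_\ell\in R^p$, and let $Y_b=\{y\mid By\ge b\}$. We define two numbers.

- $\mu_p(\ell)$ is the least $k$ such that, for all $D$, $B$ and $b$, some matrix with at most $k$ rows represents $D$ on $Y_b$.
- $\nu_p(\ell)$ is the least $k$ such that, for all $D$ and $B$, some matrix with at most $k$ rows represents $D$ on all the polyhedra $Y_b$ at once.

Both are nondecreasing in $\ell$.

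For an index set $I$, let $N_I=\operatorname{cone}\{a_i\mid i\in I\}$, with $N_\emptyset=\{0\}$. If $I(y)$ is the set of constraints active at $y\in Y_b$, the normal cone $N(y)=N_{I(y)}$ consists of the linear functions minimized over $Y_b$ at $y$.

We denote by $C(M)$ the cone generated by the rows of $M$. The set $G(M)=\operatorname{ri}C(M)$ consists of their combinations with strictly positive coefficients. Thus
$$G(M)+C(M)\subset G(M).\tag{1}$$
A *weight cone* is a nonempty open convex cone not containing $0$. The *circular* weight cone is $\{(z,\lambda)\in R^{p-1}\times R\mid |z|<\lambda\}$. Its polar is its closure.

## BOUNDS ON THE NUMBER OF CRITERIA

Our starting point is the weighted sum theorem of Isermann (1974), in the following form.

**Theorem 1:** A point $y$ of a polyhedron $Y$ belongs to $\mathcal P(Y,M)$ if and only if $N(y)$ meets $G(M)$.

Efficient sets have a similar description. The first part of the next lemma is a standard scalarization result.

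**Lemma 2:** 1°) If $W$ is a weight cone, a point $y$ of a polyhedron $Y$ belongs to $\mathcal E(Y,W^0)$ if and only if $N(y)$ meets $W$.

2°) For all $B$ and $D$ there is a weight cone $W$ such that $\mathcal E(Y_b,D)=\mathcal E(Y_b,W^0)$ for all $b$.

**Proof:** A point $y$ fails to be efficient exactly when some $d\in D_S$ is nonpositive on $N(y)$. Every nonzero element of $W^0$ is positive on $W$, so 1°) follows from the separation theorem.

For 2°), choose $d_I\in D_S$ nonpositive on $N_I$ for each $I$ for which this is possible; this includes $I=\emptyset$. Since $0\notin\operatorname{conv}\{d_I\}$, the set $W$ on which all the $d_I$ are positive is a weight cone. We have $W^0=\operatorname{cone}\{d_I\}$, so $W^0\setminus\{0\}$ contains all the $d_I$ and is contained in $D_S$. Hence the two cones have the same efficient points. ∎

Our upper bounds come from shrinking a polytope of weights until each of its free vertices is stopped by a cone $N_I$ which merely touches the polytope.

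**Lemma 3:** Let $W$ be a weight cone and $h$ a vector positive on $W$. Let $\Delta$ be a family of index sets which is closed under taking subsets and each of whose members indexes linearly independent rows. Then there exist a $(p-1)$-simplex $S$ and points $q_1,\dots,q_k$ in $W\cap\{h=1\}$, and sets $I_1,\dots,I_k\in\Delta$, such that, writing
$$Q=\operatorname{conv}(S\cup\{q_1,\dots,q_k\}),\qquad Q_i=\operatorname{conv}(S\cup\{q_j\mid j\ne i\}),\qquad T_i=Q\cap\operatorname{span}N_{I_i},$$
the following statements hold:

1°) There is a matrix $M$ with $k+p$ rows such that, for every $I\in\Delta$, $N_I$ meets $G(M)$ if and only if it meets $W$.

2°) $\emptyset\ne T_i\subset\operatorname{ri}N_{I_i}$, and $N_{I_i}$ meets neither $Q_i$ nor $\operatorname{ri}Q$.

3°) $1\le|I_i|\le p-1$, and no set occurs more than $p$ times among the $T_i$.

**Proof:** Fix $S$ and a point $o\in\operatorname{ri}S$. Fix also a polytope $Z$ with $S\subset Z\subset W\cap\{h=1\}$ which meets every $N_I$, $I\in\Delta$, that meets $W$. Choose $q_1,\dots,q_k\in Z$, with $k$ as small as possible, so that $Q$ also meets all these cones. For this $k$, compactness allows us to choose them so that $\sum|q_i-o|$ is minimal.

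Dilate the $q_i$ and the vertices of $S$ slightly about $o$, and take the resulting points as the rows of $M$. Then $Q\subset G(M)\subset W$, which proves 1°).

Fix $i$. The minimality of $k$ gives $q_i\ne o$. Hence, for $0<\varepsilon<1$, the polytope
$$\operatorname{conv}\big(Q_i\cup\{(1-\varepsilon)q_i+\varepsilon o\}\big)$$
misses some $N_I$, $I\in\Delta$, which meets $Q$. These polytopes increase as $\varepsilon$ decreases, and $\Delta$ is finite, so one $I$ serves for all $\varepsilon$. They contain $Q_i$ and $(1-\varepsilon)Q+\varepsilon o$. Therefore $N_I$ misses $Q_i$ and $\operatorname{ri}Q$.

Let $I_i$ be a minimal subset of $I$ whose cone meets $Q$. The convex set $T_i$ meets $N_{I_i}$ but not its relative boundary, so it lies in $\operatorname{ri}N_{I_i}$. This proves 2°).

The bounds on $|I_i|$ follow from $0\notin Q$ and $T_i\ne Q$. By Carathéodory's theorem,
$$\text{each point of }Q\text{ lies in }Q_i\text{ for all but at most }p\text{ indices }i.\tag{2}$$
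Since $T_i\cap Q_i=\emptyset$, this gives 3°). ∎

**Theorem 4:** For every $p\ge2$, $\nu_p(\ell)=\Theta(\ell^{p-2})$. More precisely,
$$\nu_p(\ell)\le p+3p\sum_{j=0}^{p-2}\binom{\ell}{j},$$
and, for $p\ge3$ and even $n\ge2$,
$$\nu_p\big(2(p-1)n+1\big)\ge\binom{n/2-1}{p-2}.$$
The lower bound holds already for the closed circular cone.

**Proof:** Apply Lemma 3 to the cone $W$ of Lemma 2 and to the family $\Delta$ of all index sets of linearly independent rows. Every normal cone of every $Y_b$ is a union of cones $N_I$ with $I\in\Delta$. Hence $M$ represents $D$ on all the $Y_b$, and it remains to count the distinct sets $T_i$.

At most $\sum_{j\le p-2}\binom\ell j$ of them come from sets $I_i$ with $|I_i|\le p-2$. Suppose that $|I_i|=p-1$, and let $J\subset I_i$ have $p-2$ elements. By 2°) of Lemma 3, $\operatorname{span}N_J$ misses $Q$, while the hyperplane $\operatorname{span}N_{I_i}$ supports $Q$. In the plane $R^p/\operatorname{span}N_J$, the image of $Q$ is a compact convex set not containing the origin, so at most two lines through the origin support it. Thus each $J$ accounts for at most two sets $T_i$. The upper bound now follows from 3°) of Lemma 3.

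For the lower bound, let $W$ be circular. For a small $\theta>0$ and $1\le j\le n$, put
$$t(j)=\sqrt{\frac{j}{n-\theta}}\quad(j\text{ even}),\qquad t(j)=\sqrt{\frac{j-\theta}{n-\theta}}\quad(j\text{ odd}).$$
Let the rows of $B$ be $o=(0,1)$ and the vectors $(\pm e_i,t(j))$, for $1\le i\le p-1$ and $1\le j\le n$. Suppose that $M$ represents $W^0$ on every $Y_b$. Every index set $I$ is an active set: take $y=0$, with $b_i=0$ for $i\in I$ and $b_i=-1$ otherwise. Hence $G(M)$ and $W$ meet exactly the same cones $N_I$. In particular $0\notin G(M)$, and therefore $o\in G(M)$.

For a vector $\kappa$ of $p-1$ positive integers with sum $n$, define
$$s(\kappa)=\big(t(\kappa_1),\dots,t(\kappa_{p-1})\big),\qquad K_\kappa=\Big\{(z,\lambda)\ \Big|\ \sum_i t(\kappa_i)|z_i|\le\lambda\Big\}.$$
The cone $K_\kappa$ is generated by the rows $(\pm e_i,t(\kappa_i))$ and has $o$ in its interior. Its boundary is a union of cones $N_I$.

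If $\kappa$ has an odd entry, then $|s(\kappa)|\le1$, so $W$ misses the boundary of $K_\kappa$. So does $G(M)$, and hence $C(M)\subset K_\kappa$.

If all entries of $\kappa$ are even, then $|s(\kappa)|>1$, and the boundary point $(s(\kappa),|s(\kappa)|^2)$ lies in $W$. Thus the relatively open convex set $G(M)$ meets both the boundary and the interior of $K_\kappa$. Hence some row of $M$ lies outside $K_\kappa$.

Suppose that one row $(z,\lambda)$ lies outside both $K_\kappa$ and $K_{\kappa'}$, where $\kappa\ne\kappa'$ have even entries. Choose $i,j$ with $\kappa_i\ge\kappa_i'+2$ and $\kappa_j\le\kappa_j'-2$. The vectors $\kappa''=\kappa-e_i+e_j$ and $\kappa'''=\kappa'+e_i-e_j$ both have an odd entry. By strict concavity of the square root, if $\theta$ is small enough in terms of $n$, then
$$s(\kappa)+s(\kappa')\le s(\kappa'')+s(\kappa''')$$
componentwise. Taking the inner product with $(|z_1|,\dots,|z_{p-1}|)$ gives more than $2\lambda$ on the left and at most $2\lambda$ on the right, a contradiction.

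Thus $M$ has a different row for each $\kappa$ with even entries, and there are $\binom{n/2-1}{p-2}$ such vectors. ∎

When the right-hand side is fixed, far fewer index sets are active, and the order changes.

**Theorem 5:** For every $p\ge3$,
$$\mu_p(\ell)=\Omega\big(\ell^{\lfloor (p-1)/2\rfloor}\big)\qquad\text{and}\qquad\mu_p(\ell)=O\big(\ell^{\lfloor p/2\rfloor}\big).$$
In particular, $\mu_p(\ell)=\Theta(\ell^{(p-1)/2})$ for odd $p$. The lower bound holds already for the closed circular cone.

**Proof:** Let $Y_b\ne\emptyset$, and choose a generic $b'\le b$ close to $b$. The rows active at any point of $Y_{b'}$ are then linearly independent. Moreover, each active set of $Y_{b'}$ is contained in an active set of $Y_b$, because the right-hand sides for which given constraints can be active together form a closed set.

Let $\Delta$ be the family of active sets of $Y_{b'}$. It is closed under taking subsets. Its cones form the normal fan of $Y_{b'}$, so their relative interiors are pairwise disjoint and
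$$N_I\cap N_J=N_{I\cap J}\qquad(I,J\in\Delta).\tag{3}$$
By the upper bound theorem of McMullen (1970), a polyhedron in $R^p$ given by $\ell$ inequalities has $O(\ell^{\lfloor p/2\rfloor})$ faces. This bounds $|\Delta|$.

Let $y\in Y_b$ and $x\in N(y)$. Since $x$ attains its minimum on $Y_{b'}$, we can write $x=\sum_{i\in I}\lambda_ia_i$ with $I\in\Delta$ and all $\lambda_i>0$. Take $y'\in Y_b$ with $I\subset I(y')$. Then
$$0\ge x\cdot(y-y')=\sum_{i\in I}\lambda_i(a_i\cdot y-b_i),$$
so $I\subset I(y)$. Thus $N(y)$ is a union of cones $N_I$ with $I\in\Delta$. Lemmas 2 and 3 now give a representing matrix with $k+p\le p|\Delta|+p$ rows.

For the lower bound, let $m=\lfloor(p-1)/2\rfloor$. Let $P\subset R^{p-1}$ be the convex hull of $m$ regular $n$-gons centred at $0$ in mutually orthogonal planes, together with the two unit vectors orthogonal to these planes if $p$ is even. A facet of $P$ is obtained by choosing an edge of each polygon, and one of the two unit vectors if $p$ is even. So there are at least $n^m$ facets.

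All facets have the same distance from $0$, and in each facet this distance is attained only at a relatively interior point. We can therefore scale $P$ so that the open unit ball meets every facet and no smaller face. Let $W$ be circular, put $o=(0,1)$, and define
$$Y=\{(w,t)\mid t\ge1,\ \ v\cdot w+t\ge0\text{ for all vertices }v\text{ of }P\}.$$
This polyhedron has at most $mn+3$ inequalities. Its normal cones include $\{0\}$, the ray of $o$, and $K_\Phi=\operatorname{cone}(\Phi\times\{1\})$ for every nonempty proper face $\Phi$ of $P$. The last occurs at $(-2u,2)$, where $u\cdot z\le1$ exposes $\Phi$.

Let $M$ represent $W^0$ on $Y$; as before, $o\in G(M)$. Let $\Phi$ be a facet, exposed by $u\cdot z\le1$, and put $g(z,\lambda)=u\cdot z-\lambda$. The set $G(M)$ meets $K_\Phi$ but not its relative boundary, so
$$\emptyset\ne G(M)\cap\{g=0\}\subset\operatorname{ri}K_\Phi.$$
As $g$ vanishes somewhere on $G(M)$ and $g(o)=-1$, some row $x=(z,\lambda)$ of $M$ has $g(x)>0$. By (1), $x+g(x)o\in G(M)\cap\{g=0\}$. Hence $z$ is interior to $\operatorname{cone}\Phi$. These interiors are disjoint for different facets, so $M$ has at least $n^m$ rows. ∎

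For odd $p$, therefore, the number of criteria has the same order as the largest possible number of faces. We next show that this is false for $p=4$.

We use Corollary 1.8 of Janzer, Janzer, Methuku and Tardos (2024): *a topological graph with $\ell$ vertices and no self-crossing four-cycle has $O(\ell^{3/2})$ edges.* Here a topological graph is a drawing in the plane in which no edge passes through a vertex other than its ends, and two edges have finitely many common interior points, all proper crossings. Excluding self-crossing four-cycles is a known way of bounding numbers of tangencies; see Marcus and Tardos (2006) and, for a related local convexity condition, Pinchasi and Smorodinsky (2004).

**Lemma 6:** Let $p=4$, let $\Delta$ be as in the proof of Theorem 5, and let $J_1,\dots,J_s\in\Delta$ have two elements each. Suppose that there are vectors $o$, $d_i$ and $x_i\in N_{J_i}$ such that
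$$d_i\le0\text{ on }N_{J_i},\qquad d_i\cdot o>0,\qquad d_i\cdot x_j>0\quad(j\ne i).$$
Then $s=O(\ell^{3/2})$.

**Proof:** The hypotheses imply that the $J_i$ are distinct, so they are the edges of a graph with at most $\ell$ vertices. After a small perturbation, $o$ is not in the span of any three rows. Project along $o$ and intersect with the unit sphere of $R^4/Ro$. Each $N_{J_i}$ becomes an arc shorter than a half circle.

By (3) and the choice of $o$, the vertices remain distinct and no arc passes through another vertex. Two arcs on the same great circle come from cones in the same plane, so they can share only an end. Arcs on different great circles meet at most once. We thus obtain a topological graph in which adjacent edges do not cross.

Consider a four-cycle with consecutive rows $a,a',a'',a'''$. Let $J_i$ be the edge $aa'$ and $J_j$ the edge $a''a'''$. The function $d_i$ is positive at a point of $\operatorname{cone}\{a',a''\}$ and nonpositive at $a'$, so $d_i\cdot a''>0$. Likewise $d_i\cdot a'''>0$. Symmetrically, $d_j$ is positive at $a$ and $a'$.

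If the two arcs crossed, we should have $z=z'+\lambda o$ with nonzero $z\in N_{J_i}$ and $z'\in N_{J_j}$. By symmetry we may assume $\lambda\ge0$. Then $d_i\cdot z>0$, a contradiction. So no four-cycle crosses itself, and the quoted theorem applies. ∎

**Theorem 7:** $\mu_4(\ell)=O(\ell^{3/2})$.

**Proof:** Apply Lemma 3 as in the proof of Theorem 5, and let $o\in\operatorname{ri}S$. We must bound $k$. Choose $x_i\in T_i$ for each $i$. Each index set occurs at most four times among the $I_i$, so at most $4\ell$ indices have $|I_i|=1$.

Consider next the $k_2$ indices with $|I_i|=2$. Join two of them, $i$ and $j$, if $x_j\notin Q_i$ or $x_i\notin Q_j$. By (2), and since $x_j\notin Q_j$, this graph has at most $3k_2$ edges. By Turán's theorem it has an independent set of size at least $k_2/7$. For each $i$ in this set, choose $d_i$ nonpositive on $N_{I_i}$ and positive on the compact convex set $Q_i$. Lemma 6 gives $k_2=O(\ell^{3/2})$.

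Finally, renumber so that $I_1,\dots,I_t$ are the distinct sets with three elements. Let $d_i\ne0$ vanish on $N_{I_i}$ and be nonnegative on $Q$. Then $d_i\cdot o>0$. Also $d_i\cdot x_j>0$ for distinct $i,j\le t$, since otherwise $x_j$ would lie in both $\operatorname{ri}N_{I_i}$ and $\operatorname{ri}N_{I_j}$. Consequently the four-dimensional cone
$$K=\{x\mid d_i\cdot x\ge0,\ i=1,\dots,t\}$$
has $t$ facets $\Phi_i=K\cap\{d_i=0\}$, and $x_i\in\operatorname{ri}\Phi_i$. Call $\Phi_i$ *covered* if $\Phi_i\subset N_{I_i}$. Let $t_1$ and $t_2$ be the numbers of uncovered and covered facets.

If $\Phi_i$ is uncovered, then $\operatorname{ri}\Phi_i$ meets the relative boundary of $N_{I_i}$. It therefore contains a point of $N_J$ for some two-element set $J\subset I_i$. Lemma 6, applied to these points and to the $d_i$, gives $t_1=O(\ell^{3/2})$.

Let $s$ be the number of adjacent pairs of covered facets. For such a pair, (3) shows that the two-dimensional face $\Phi_i\cap\Phi_j$ lies in $N_{I_i\cap I_j}$, so $|I_i\cap I_j|=2$. Apply Lemma 6 to these sets, to relatively interior points of these faces, and to the vectors $d_i+d_j$. We obtain $s=O(\ell^{3/2})$.

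If $t_2>0$, then $K$ has a pointed facet, so it is a cone over a three-dimensional polytope. The adjacency graph of its facets is planar and has minimum degree at least 3. The edges joining covered to uncovered facets form a bipartite planar graph, so there are at most $2(t_1+t_2)$ of them. Hence $3t_2\le2s+2(t_1+t_2)$, that is,
$$t_2\le2s+2t_1=O(\ell^{3/2}).\qquad∎$$

It remains to show that the lower bound of Theorem 5 is not the true order for any even $p\ge4$. For this it is convenient to prescribe efficiency at finitely many points only.

By a *test* in $R^p$, $p\ge4$, we mean a triple $(Y,F,W)$ in which $Y$ is a polyhedron, $W$ is a weight cone, and $F\subset Y$ is a finite set which contains an interior point of $Y$ and satisfies $\dim N(y)\le p-2$ for all $y\in F$. A matrix $M$ *passes* the test if, for each $y\in F$, $N(y)$ meets $G(M)$ exactly when it meets $W$. This depends only on $C(M)$, and it implies $0\notin G(M)$.

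The *size* of a test is its number of inequalities. Its *cost* is the least number of rows of a passing matrix. By Theorem 1 and Lemma 2, a test of size $\ell$ has cost at most $\mu_p(\ell)$.

If a vector $c$ lies in no $N(y)$, $y\in F$, we can *add the ray* of $c$ to the test. Choose $\beta$ strictly between $\inf_Yc$ and $\min_Fc$, and impose the inequality $c\cdot y\ge\beta$. Add to $F$ an interior point of the old polyhedron at which $c\cdot y=\beta$. The normal cones at the old points are unchanged, and the normal cone at the new point is the ray of $c$. A passing matrix must now satisfy $c\in G(M)$ if and only if $c\in W$.

A few rays suffice to confine all passing matrices near a prescribed cone.

**Lemma 8:** Let $(Y,F,W)$ be a test, and let $K=\{x\mid g_j\cdot x\le0,\ j=1,\dots,s\}$ with $|g_j|=1$. Suppose that, for each $j$, $W\cap K$ contains a nonempty relatively open subset of the hyperplane $g_j^\perp$. Then, for every $\varepsilon>0$, one can add $ps$ rays and replace $W$ by a weight cone $W'$ with $W\cap K\subset W'\subset W$, so that every passing matrix $M$ satisfies
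$$g_j\cdot x\le\varepsilon|x|\qquad(x\in C(M),\ j=1,\dots,s).$$

**Proof:** For each $j$ in turn, choose a basis $v_1,\dots,v_{p-1}$ of $g_j^\perp$ in $W\cap K$, and let $c_j$ be its sum. A generic choice keeps these $p$ vectors outside all the normal cones tested so far, since those have dimension at most $p-2$. There is $\rho>0$ such that $c_j-v$ is a positive combination of the $v_i$ whenever $v\in g_j^\perp$ and $|v|\le\rho$. Add the rays of the $v_i$ and of $c_j+\delta_jg_j$, where $0<\delta_j\le\varepsilon\rho$ is small enough for this to be possible.

Let $h$ be positive on $W$, and put
$$W'=\{x\in W\mid g_j\cdot x<\delta\,h\cdot x\text{ for all }j\},$$
where $\delta>0$ is so small that no $c_j+\delta_jg_j$ belongs to $W'$. If $M$ passes the new test, then $G(M)$ contains all the $v_i$ and none of the $c_j+\delta_jg_j$.

Suppose that $x=v+\theta g_j\in C(M)$, with $v\in g_j^\perp$ and $\theta>\varepsilon|x|$. Then $|\delta_jv/\theta|\le\rho$, and (1) gives
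$$c_j+\delta_jg_j=(c_j-\delta_jv/\theta)+(\delta_j/\theta)x\in G(M),$$
a contradiction. ∎

Call a finite sequence of points of $R^2$ a *convex chain* if both its abscissae and its consecutive slopes are strictly increasing. Skomra and Thomassé (2021, Theorem 1.1 and its proof) showed the following: *for $n=2^r$, $r\ge1$, there are convex chains $A$ and $A'$, of $n$ points each, such that $A+A'$ contains the vertices of a convex polygon with $(r+2)2^{r-1}$ vertices.* We shall turn about half of these sums into normal cones of one polyhedron. The rows we use come from the familiar Cayley embedding [see De Loera, Rambau and Santos (2010)].

**Lemma 9:** For $n=2^r$, $r\ge3$, there is a test in $R^4$ of size $2n+8$ and cost at least $t=(r+2)2^{r-3}$.

**Proof:** Each point $\alpha$ of a convex chain is the unique minimizer of the function $(\omega,1)$ on that chain for all $\omega$ in some open interval. Choose such numbers $\omega_\alpha$ for $\alpha\in A$ and $\omega'_{\alpha'}$ for $\alpha'\in A'$, all different.

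Write each of the $4t$ vertices of the polygon as a sum $\alpha+\alpha'$. Interchanging the chains if necessary, we may assume that at least half of these pairs satisfy $\omega_\alpha<\omega'_{\alpha'}$. Keep $2t$ such pairs $(\alpha_i,\alpha_i')$, numbered in the cyclic order of their sums. Define
$$Y=\{(w,\sigma,\sigma')\in R^2\times R\times R\mid (w-e_1)\cdot\alpha+\sigma\ge0\ \ (\alpha\in A),\quad w\cdot\alpha'+\sigma'\ge0\ \ (\alpha'\in A')\}.$$

For the $i$-th pair, with numbers $\omega<\omega'$, take $w=(\omega',1)/(\omega'-\omega)$. Then $w-e_1=(\omega,1)/(\omega'-\omega)$. Taking $\sigma$ and $\sigma'$ as small as possible, we obtain a point of $Y$ with normal cone
$$N_i=\operatorname{cone}\{(\alpha_i,1,0),(\alpha_i',0,1)\}.$$
Let $F$ consist of these $2t$ points and an interior point.

Put $g=(0,0,1,-1)/\sqrt2$ and $V=g^\perp$. Then $N_i\cap V$ is the ray of $x_i=(\alpha_i+\alpha_i',1,1)$. Hence the compact set $\operatorname{conv}\{x_i\mid i\text{ odd}\}$ misses every $N_i$ with $i$ even. A small open convex neighbourhood of this set generates a weight cone $W$ which meets $N_i$ exactly when $i$ is odd.

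Apply Lemma 8 with $K=V$, described by $g$ and $-g$. This adds eight rays, and $W'$ still meets $N_i$ exactly when $i$ is odd. Let $M$ pass the resulting test and have $k$ rows. Thus $|g\cdot x|\le\varepsilon|x|$ on $C(M)$. In the rest of the proof $\varepsilon$ is small, and constants may depend on $A$ and $A'$, but not on $\varepsilon$ or $M$. Let $\bar C$ be the orthogonal projection of $C(M)$ on $V$.

If $i$ is odd, $G(M)$ contains a point $(\lambda\alpha_i+\lambda'\alpha_i',\lambda,\lambda')$ with $\lambda,\lambda'\ge0$ and $\lambda+\lambda'=2$. Here $\lambda-\lambda'=O(\varepsilon)$, so $x_i$ is within $O(\varepsilon)$ of $\bar C$. In particular, $\bar C$ is three-dimensional. Since it has $k$ generators, it is described in $V$ by at most $k$ inequalities $f_j\ge0$, with $f_j\in V$ and $|f_j|=1$. We have
$$f_j\cdot x_i\ge-O(\varepsilon)\qquad\text{for all }j\text{ and all odd }i.$$

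If $i$ is even, some $d\ne0$ is nonnegative on $C(M)$ and nonpositive on $N_i$. Write $d=\bar d+\gamma g$ with $\bar d\in V$. Since $g$ takes the values $\pm1/\sqrt2$ at the two generators of $N_i$, we have $|\gamma|=O(|\bar d|)$. We may therefore assume $|\bar d|=1$. Then $\bar d\cdot x_i\le0$, while $\bar d\cdot x\ge-O(\varepsilon)|x|$ on $\bar C$. Thus $x_i-c\varepsilon\bar d\notin\bar C$ for a sufficiently large constant $c$, and so
$$f_j\cdot x_i\le c\varepsilon\qquad\text{for some }j.$$

Suppose that $k<t$ were possible for arbitrarily small $\varepsilon$. Then two even indices would share the same $j$. Passing to a subsequence and to the limit, we obtain a unit vector $f\in V$ which is nonnegative at all $x_i$ with $i$ odd and nonpositive at two $x_i$ with $i$ even. Choose an odd index in each of the two arcs between these even indices. The diagonals of the resulting convex quadrilateral cross, so $f$ vanishes at its four vertices. These span $V$, a contradiction. Hence the cost is at least $t$ when $\varepsilon$ is small. ∎

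The next lemma multiplies the cost by about $n$, using two more dimensions and only $O(n)$ more inequalities.

**Lemma 10:** If there is a test in $R^p$ of size $\ell$ and cost $k$, then for every $n\ge3$ there is a test in $R^{p+2}$ of size $\ell+O(n)$ and cost at least $n(k-p)$.

**Proof:** Choose a generic basis $s_1,\dots,s_p$ of $R^p$ in the weight cone, and add its rays. Call the resulting test $(Y,F,W)$; its cost is at least $k$. Put $S=\operatorname{cone}\{s_1,\dots,s_p\}$ and $q=\sum s_i$. By genericity, $q$ lies in no $N(y)$, $y\in F$. Choose $h$ positive on $W$ with $h\cdot q=1$.

Let $\alpha_1,\dots,\alpha_n$ be the vertices of a regular polygon centred at $0\in R^2$, with indices taken modulo $n$. Let $u_j\cdot z=1$ be the line through $\alpha_j$ and $\alpha_{j+1}$, and put $c_j=(\alpha_j+\alpha_{j+1})/2$. Take $\tau$ such that $\tau+q\cdot y>0$ on $F$, and define
$$Y^+=\{(y,w)\in Y\times R^2\mid q\cdot y+\alpha_j\cdot w\ge-\tau\text{ for all }j\}.$$
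For $y\in F$, the normal cone of $Y^+$ at $\big(y,-(\tau+q\cdot y)u_j\big)$ is
$$N(y,j)=\big(N(y)\times\{0\}\big)+\operatorname{cone}\{(q,\alpha_j),(q,\alpha_{j+1})\},$$
which has dimension at most $p$. Let $F^+$ consist of these points and an interior point. Define
$$\pi_j(x,z)=x-(u_j\cdot z)q,\qquad W^+=\bigcap_j\pi_j^{-1}(W).$$
Then $\pi_jN(y,j)=N(y)$, and $W^+$ is a weight cone containing $(q,0)$. Add the ray of $(q,0)$ to the test $(Y^+,F^+,W^+)$.

Let $P=\operatorname{conv}\{c_1,\dots,c_n\}$, and choose pairwise disjoint open neighbourhoods $U_j$ of the points $(q,c_j)$. On $P$ we have $u_j\le1$, with equality only at $c_j$. Hence the open set
$$U=\bigcap_j\big(U_j\cup\pi_j^{-1}(\operatorname{int}S)\big)$$
contains $\{q\}\times P$. Choose a $(p-1)$-simplex $\Sigma\subset W\cap\{h=1\}$ with $q\in\operatorname{ri}\Sigma$, so small that $\Sigma\times P\subset U$.

The cone $K$ generated by $\Sigma\times P$ has $n+p$ facets. Each facet has a relatively interior point in $W^+$. This is either $(q,z)$, with $z$ the midpoint of an edge of $P$, or $(x,0)$, with $x$ relatively interior to a facet of $\Sigma$. We can therefore apply Lemma 8. It gives a test of size $\ell+O(n)$ with a weight cone $W'$ such that $W^+\cap K\subset W'\subset W^+$.

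Let $M$ pass this test. If $\varepsilon$ is small enough, compactness of the unit sphere shows that every nonzero row of $M$ has a positive multiple in $U$. We discard the zero rows and scale the others so that they lie in $U$. Note also that $(q,0)\in G(M)$.

Fix $j$, and let $M_j$ be obtained by applying $\pi_j$ to the rows of $M$, so that $G(M_j)=\pi_jG(M)$. We claim that $M_j$ passes $(Y,F,W)$. Let $y\in F$.

If $x\in N(y)\cap W$, then for small $\eta>0$,
$$(q+\eta x,c_j)\in N(y,j)\cap W^+\cap K.$$
So $N(y,j)$ meets $G(M)$, and hence $N(y)$ meets $G(M_j)$.

Conversely, suppose that $(x,z)\in G(M)$ and $\pi_j(x,z)\in N(y)$. Choose $i$ with $z\in\operatorname{cone}\{\alpha_i,\alpha_{i+1}\}$. Then $\lambda=(u_i-u_j)\cdot z\ge0$, and
$$(x,z)+\lambda(q,0)=\big(\pi_j(x,z),0\big)+\big((u_i\cdot z)q,z\big)\in G(M)\cap N(y,i).$$
So $N(y,i)$ meets $W^+$, and hence $N(y)$ meets $W$. This proves the claim.

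In particular, $S\subset C(M_j)$. The rows of $M$ outside $U_j$ are mapped into $S$ by $\pi_j$. Therefore $C(M_j)$ is generated by $s_1,\dots,s_p$ together with the images of the rows lying in $U_j$. These generators form a passing matrix, so at least $k-p$ rows of $M$ lie in $U_j$. Since the $U_j$ are disjoint, $M$ has at least $n(k-p)$ rows. ∎

**Theorem 11:** For every even $p\ge4$, $\mu_p(\ell)=\Omega(\ell^{p/2-1}\log\ell)$.

**Proof:** Start from the test of Lemma 9, with $n=2^r$ large, and apply Lemma 10 with the same $n$ a total of $(p-4)/2$ times. We obtain a test in $R^p$ of size $O(n)$ and cost $\Omega(n^{p/2-1}\log n)$. The result follows because $\mu_p$ is nondecreasing. ∎

The cone $W^0$ constructed in the proof of Lemma 2 is pointed and polyhedral. Hence all our lower bounds remain valid when $D$ is required to be a pointed polyhedral cone, which may depend on $B$. Imposing both polyhedrality assumptions of Martínez-Legaz (1990) at once therefore does not reduce the worst-case number of criteria.

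We have not determined the order of $\mu_p(\ell)$ for even $p\ge4$. For $p=4$, Theorems 7 and 11 place it between $\ell\log\ell$ and $\ell^{3/2}$.
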